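\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A Short Proof of Strong Duality in\\ Distributionally Robust Bayesian Diffusion Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the value of a diffusion control policy when an adversary may replace the prior by any other prior in a divergence ball. For Kullback--Leibler balls, the strong duality theorem of \citet{BCLLL} expresses this value as a supremum over one scalar. We give a half-page proof. The idea is to normalize an exponential weight by capping it, instead of dividing it by its integral. This gives a continuous path of bounded densities even when the integral is infinite, and the intermediate value theorem does the rest. The proof needs no moment assumption, no duality theorem and no analysis of the tails of the reward. We also give short proofs of the extension to $\phi$-divergences and of a corrected form of the central limit theorem for policy evaluation.
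\end{abstract}

\section{Introduction}

A controller who does not know the parameters of a diffusion can place a prior on them and maximize the average reward. The resulting policy may perform poorly if the prior is wrong. Distributionally robust Bayesian control (DRBC), as formulated by \citet{BCLLL}, therefore scores each policy by its worst average reward over all priors near a baseline.

This worst case is an optimization over measures. The main theorem of \citet[Theorem~3.1]{BCLLL} converts it to a scalar problem when nearness is measured by Kullback--Leibler (KL) divergence, and their evaluation and learning algorithms rest on that formula. Their proof first treats general $\phi$-divergences, quoting the absence of a duality gap and an interchange of infimum and integral from \citet{Shapiro17}. It then eliminates one multiplier and refers to \citet{HuHong} for the boundary value of the other.

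To avoid these steps, we construct nearly worst-case priors directly. The usual candidates are exponential tilts of the baseline, but their normalizing constants can be infinite. This happens already in a scalar linear--quadratic model with a Gaussian prior. However, the argument only needs a density that lies \emph{below} a suitable exponential weight. Such a density is obtained by cutting off the top of the weight.

\subsection{Our Contributions}
\begin{itemize}
\item We prove the KL duality theorem for every positive radius and every measurable conditional value (Theorem~\ref{thm:kl}). The ingredients are $\log t\le t-1$, the convergence theorems for integrals, and the intermediate value theorem. We also determine when the formula holds at radius zero.
\item We prove the extension to $\phi$-divergences, Theorem~C.1 of \citet{BCLLL}, from the connectedness of an interval (Theorem~\ref{thm:phi}). No smoothness, strict convexity or growth of $\phi$ is needed.
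\item As a complement, we prove the central limit theorem (CLT) for policy evaluation without weak convergence in function spaces (Theorem~\ref{thm:clt}). This is a corrected version of the original statement, which we show cannot hold as printed.
\end{itemize}

\subsection{Related Work}

As statements about a random variable, both duality formulas predate DRBC; see \citet{BT07}, \citet{AJ12}, \citet{HuHong}, \citet{BC16} and \citet{Shapiro17}. Our contribution to them is the method of proof.

One family of proofs uses convex duality. The most economical version we know is that of \citet[Section~4.3]{KSW}, who adapt the method of \citet{ZYG} for Wasserstein balls and use only finite-dimensional convex analysis. In the KL case this method can be reduced to two steps. First, the robust value is convex in the radius, so it is either $-\infty$ or has a supporting line. Second, for a nonzero slope, the resulting penalized problem is solved by the Gibbs variational formula, which for unbounded rewards is proved by truncation and a passage to the limit. More recently, \citet{ChenRoth} recover $\phi$-divergence duality from a general perturbation theorem and an interchange principle. \citet{SA26} treat related minimum-divergence problems on compact domains by discretization.

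The other family is constructive, and the work closest to ours is \citet[Sections~4--5 of the arXiv version]{BC16}. They increase an exponential tilt until its divergence equals the radius. Three further propositions cover the ways in which this can fail: a large atom at the essential infimum, the absence of exponential moments, and a family of tilts that ends before reaching the radius. Tilting combined with truncation is also the classical route to Cram\'er's lower bound \citep[Section~2.2]{DZ}.

\textit{We keep the idea of following a path of priors to the boundary of the ball, but change the path. The capped path always exists for all parameter values, so the three exceptional cases need no separate proofs. Convexity of the value, the Gibbs formula and the removal of a truncation are not needed either.}

Capped weights are familiar in importance sampling \citep{Ionides} and online learning \citep{WK08}. We do not know of an earlier use of them to prove this formula. Our proof for general $\phi$ borrows the connectedness method of minimax theory \citep{Wu59,Joo80,Komiya}. For the CLT, the variance calculation follows \citet{BGP} and \citet{BCLLL}, and the form of the limit is the usual one for optimal values \citep{Shapiro91}.

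\section{Diffusion Model and Robust Priors}

\subsection{Conditional Value of a Policy}

We use the model of \citet{BCLLL}. A latent parameter $B\in\RR^m$ has prior $\mu$ and is independent of a Brownian motion $W$. An admissible policy $\pi$ drives the state
\[
dX_t=a(t,B,X_t,\pi_t)\,dt+\sigma(t,B,X_t,\pi_t)\,dW_t,\qquad X_0=x_0,
\]
and has conditional value
\[
Z_\pi(b):=E\left[\int_0^T g(t,X_t,\pi_t)\,dt+h(X_T)\,\middle|\,B=b\right].
\]
As in that paper, these expectations are assumed to exist. We fix $\pi$ and write $Z=Z_\pi$. All we use is that $Z$ is a measurable real function on $(\RR^m,\mu)$; infinite values are discussed in Appendix~\ref{app:boundary}. Expectations of functions of $b$ are taken under $\mu$.

\subsection{KL Uncertainty in the Prior}

A \emph{density} is a measurable $L\ge0$ with $E[L]=1$. The prior $L\,d\mu$ has KL divergence $E[L\log L]$ from $\mu$, which is nonnegative because $x\log x\ge x-1$. We call $L$ \emph{feasible} if $E[L\log L]\le\delta$. The robust value is
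\[
\cR_\delta(\pi):=\inf\{E[LZ]: L\text{ is a feasible density}\}.
\]
We omit any $L$ for which $E[LZ]$ has the form $\infty-\infty$. This convention is immaterial, since the proofs show that such an $L$ can exist only if the infimum is already $-\infty$.

\section{Strong Duality and Its Use in Policy Evaluation}

This section states the results and explains the main idea. Complete proofs are in the appendices.

\subsection{The KL Case}

Define the dual objective, with $\log\infty=\infty$, by
\[
f(\lambda):=-\lambda\delta-\lambda\log E\big[e^{-Z/\lambda}\big]\quad(\lambda>0),
\qquad f(0):=\essinf Z .
\]

\begin{theorem}\label{thm:kl}
For every $\delta>0$,
\begin{equation}\label{eq:kl}
\cR_\delta(\pi)=\sup_{\lambda\ge0}f(\lambda)=\sup_{\lambda>0}f(\lambda).
\end{equation}
\end{theorem}

Here is the idea. If $r$ exceeds every dual value, then each weight $w_\theta=e^{\delta+\theta(r-Z)}$, $\theta\ge0$, has mass greater than one. Cap it at the height that leaves mass exactly one, and call the result $L_\theta$. Taking logarithms in $L_\theta\le w_\theta$ gives
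\[
E[L_\theta Z]\le r+\frac{\delta-E[L_\theta\log L_\theta]}{\theta}.
\]
The path starts at the baseline prior. If it reaches the boundary of the ball, the last term is zero there. If it stays inside, the last term tends to zero as $\theta\to\infty$. Either way, $\cR_\delta(\pi)\le r$.

\begin{remark}\label{rem:zero}
The condition $\delta>0$ is not written in the original statement, but it cannot be dropped. For $\delta=0$ and integrable $Z$, formula \eqref{eq:kl} holds if and only if $E[e^{-\theta Z}]<\infty$ for some $\theta>0$. Appendix~\ref{app:boundary} gives the proof and a linear--quadratic example where the formula fails.
\end{remark}

\subsection{General \texorpdfstring{$\phi$}{phi}-Divergences}

Let $\phi:[0,\infty)\to\RR$ be convex with $\phi(1)=0$. Let $\cR_{\phi,\delta}(\pi)$ be the infimum of $E[LZ]$ over densities with $E[\phi(L)]\le\delta$. For $\lambda\ge0$ and $\beta\in\RR$, put
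\begin{equation}\label{eq:Phi}
\Phi_{\lambda,\beta}(z):=-(\lambda\phi)^*(\beta-z)=\inf_{x\ge0}\{x(z-\beta)+\lambda\phi(x)\}.
\end{equation}

\begin{theorem}\label{thm:phi}
If $Z\in L^1(\mu)$ and $\delta>0$, then
\begin{equation}\label{eq:phi}
\cR_{\phi,\delta}(\pi)=\sup_{\lambda\ge0,\ \beta\in\RR}\big\{\beta-\lambda\delta+E[\Phi_{\lambda,\beta}(Z)]\big\}.
\end{equation}
\end{theorem}

Taking the supremum over $\delta>0$ shows that the right side at $\delta=0$ equals $\lim_{\delta\downarrow0}\cR_{\phi,\delta}(\pi)$. Thus \eqref{eq:phi} holds at radius zero exactly when the robust value is right-continuous there.

\subsection{Policy Evaluation}

\citet{BCLLL} estimate $M(\lambda):=E[e^{-Z/\lambda}]$ by randomized multilevel Monte Carlo. Draw $B\sim\mu$ and, given $B$, i.i.d.\ simulator outputs $\widehat Z_1,\widehat Z_2,\dots$ with mean $Z(B)$. Let $A_\ell$ be the average of the first $2^\ell$ outputs. Let $A^o_\ell$ and $A^e_\ell$ be the averages of the odd- and even-numbered outputs among the first $2^{\ell+1}$. Independently draw a level $N$ with probabilities $p(\ell)=\rho(1-\rho)^{\ell-n_0}$, $\ell\ge n_0$, where $\rho\in(1/2,3/4)$ and the integer $n_0\ge0$ are fixed. For a function $\psi$, set
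\[
\Delta_\ell[\psi]:=\psi(A_{\ell+1})-\frac{\psi(A^o_\ell)+\psi(A^e_\ell)}2,
\qquad
\cE[\psi]:=\psi(A_{n_0})+\frac{\Delta_N[\psi]}{p(N)}.
\]
Write $\psi_\lambda(z)=e^{-z/\lambda}$. Let $\widehat M_n(\lambda)$ be the average of $n$ independent copies of $\cE[\psi_\lambda]$, using the same samples for all $\lambda$. Where it is positive, put $\widehat f_n(\lambda):=-\lambda\delta-\lambda\log\widehat M_n(\lambda)$.

\begin{assumption}\label{asmp}
The outputs are bounded below by a constant $\underline z$, and $E[\widehat Z_1^4]<\infty$. Moreover, $\delta>0$ and $\mu(Z=\essinf Z)<e^{-\delta}$.
\end{assumption}

\begin{theorem}\label{thm:clt}
Under Assumption~\ref{asmp}, $f$ has a unique maximizer $\lambda^*$, and $\lambda^*>0$. Let $K\subset(0,\infty)$ be any compact interval containing $\lambda^*$. Then $\widehat M_n>0$ on $K$ with probability tending to one, and
\[
\sqrt n\Big(\max_{\lambda\in K}\widehat f_n(\lambda)-\cR_\delta(\pi)\Big)\Rightarrow\mathcal N(0,\sigma_\pi^2),
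\qquad
\sigma_\pi^2=\frac{(\lambda^*)^2\Var(\cE[\psi_{\lambda^*}])}{M(\lambda^*)^2}<\infty .
\]
\end{theorem}

This differs from Theorem~3.7 of \citet{BCLLL} in three ways. We drop their conditions that $\mu$ have a compactly supported continuous density and that $Z$ be smooth and injective. We assume a fourth moment of the outputs, which their proof uses although their stated moment condition concerns only $Z$. Finally, we maximize over $K$ instead of $(0,\infty)$. Some such restriction is necessary.

\begin{proposition}\label{prop:fail}
Suppose that the law of $\widehat Z_1$ given $B$ has no atoms. For every $n$, with probability at least $\rho/2$, the function $\widehat f_n$ is unbounded above on $\{\lambda>0:\widehat M_n(\lambda)>0\}$.
\end{proposition}

For example, take the prior density $6b(1-b)$ on $[0,1]$ and outputs distributed as $(b+W_1)^2$, so that $Z(b)=b^2+1$. All hypotheses of the original CLT hold, and Proposition~\ref{prop:fail} applies.

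\section{Conclusion and Future Work}

KL duality in DRBC follows from one pointwise inequality along a path of capped exponential weights. The proof supplies nearly worst-case priors with bounded densities. It does not identify an exact minimizer, which need not exist \citep{BC16}. Two questions remain natural. One is whether an equally explicit path handles every $\phi$-divergence. The other is how best to choose the interval $K$ from the simulated data.

\appendix

\section{Proof of Theorem~\ref{thm:kl}}

\begin{proof}
Given $r\in\RR$, put $w_\theta:=e^{\delta+\theta(r-Z)}$ for $\theta\ge0$. By the definition of $f$,
\begin{equation}\label{eq:mass}
E[w_\theta]=e^{\theta(r-f(1/\theta))}\in(0,\infty]\qquad(\theta>0).
\end{equation}

\emph{Lower bound.} Clearly $\cR_\delta(\pi)\ge f(0)$. Let $\theta>0$ with $f(1/\theta)>-\infty$, and take $r=f(1/\theta)$, so that $E[w_\theta]=1$. For feasible $L$, the inequality $\log t\le t-1$ gives
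\[
L\big(\delta+\theta(r-Z)\big)=L\log w_\theta\le L\log L+w_\theta-L .
\]
The right side is integrable with mean at most $\delta$. Hence $E[LZ]$ is defined and is at least $r$.

\emph{Upper bound.} Take any real $r>\sup_{\lambda>0}f(\lambda)$. We show that $\cR_\delta(\pi)\le r$. By \eqref{eq:mass} and $w_0=e^\delta$, we have $E[w_\theta]>1$ for all $\theta\ge0$.

The function $F(\theta,c):=E[\min(w_\theta,c)]$ is continuous on $[0,\infty)^2$ by bounded convergence. As $c$ grows, it increases from $0$ to $E[w_\theta]$, strictly while it is below that limit. So there is a unique $c(\theta)$ with $F(\theta,c(\theta))=1$. This cap is continuous in $\theta$, because the strict inequalities $F(\theta',c(\theta)-\varepsilon)<1<F(\theta',c(\theta)+\varepsilon)$ hold at $\theta'=\theta$ and hence nearby. Define
\[
L_\theta:=\min(w_\theta,c(\theta)),\qquad k(\theta):=E[L_\theta\log L_\theta]\ge0 .
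\]
Each $L_\theta$ is a bounded density, and $k$ is continuous by bounded convergence. Since $L_0=1$, we have $k(0)=0$.

From $\log L_\theta\le\log w_\theta$ we get $\theta L_\theta(Z-r)\le\delta L_\theta-L_\theta\log L_\theta$. The right side is bounded, so for $\theta>0$ the expectation $E[L_\theta Z]$ is defined and
\[
E[L_\theta Z]\le r+\frac{\delta-k(\theta)}{\theta}.
\]
If $k(\theta)=\delta$ for some $\theta>0$, this gives $\cR_\delta(\pi)\le r$. Otherwise $k<\delta$ everywhere by the intermediate value theorem. Then every $L_\theta$ is feasible, so $\cR_\delta(\pi)\le r+\delta/\theta$ for all $\theta>0$, and again $\cR_\delta(\pi)\le r$.
\end{proof}

\subsection{Radius Zero and Infinite Values}\label{app:boundary}

We verify Remark~\ref{rem:zero}. Let $\delta=0$ and $Z\in L^1(\mu)$. Only $L=1$ is feasible, so $\cR_0(\pi)=E[Z]$, and the lower bound above still applies. If $E[e^{-\theta Z}]$ is finite for some $\theta>0$, monotone convergence gives
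\[
f(1/\theta)\ge E\left[\frac{1-e^{-\theta Z}}{\theta}\right]\uparrow E[Z]\qquad(\theta\downarrow0),
\]
and \eqref{eq:kl} holds. Otherwise $f\equiv-\infty$ and it fails. For an example of failure, take $dX_t=BX_t\,dt+dW_t$ with $x_0=T=1$, $g=0$, $h(x)=-x^2$ and $B\sim\mathcal N(0,1)$. Then $Z(b)=-e^{2b}-\int_0^1e^{2bs}\,ds$ is integrable, while $E[e^{-\theta Z}]=\infty$ for every $\theta>0$.

Theorem~\ref{thm:kl} also holds for $Z$ with values in $[-\infty,\infty]$, provided $q:=\mu(Z<\infty)>e^{-\delta}$. If $\mu(Z=-\infty)>0$, both sides are $-\infty$, as one sees by conditioning $\mu$ on $\{Z\le n\}$ for large $n$. Otherwise set $w_\theta=0$ on $\{Z=\infty\}$ for all $\theta\ge0$. The same proof applies, now with $E[w_0]=qe^\delta>1$ and $k(0)=-\log q<\delta$. When $q\le e^{-\delta}$, avoiding $\{Z=\infty\}$ costs at least the whole radius, and the formula can fail as it does at radius zero.

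\section{Proof of Theorem~\ref{thm:phi}}

We remove the two multipliers one at a time, using the following one-dimensional case of the connectedness method of \citet{Wu59} and \citet{Joo80}.

\begin{lemma}\label{lem:cross}
Let $u,v$ be real convex functions on a convex set $C$, and let $J\subset\RR$ be an interval. Call $(t,L)\in J\times C$ \emph{good} if $u(L)+tv(L)<0$. Suppose that every $t\in J$ belongs to a good pair, that some good pair has $v(L)\ge0$, and that some good pair has $v(L)\le0$. Then there is $L\in C$ with $u(L)<0$ and $v(L)\le0$. If $v$ is affine, one can take $v(L)=0$.
\end{lemma}

\begin{proof}
Let $J_\pm$ be the set of $t$ that belong to a good pair with $\pm v(L)\ge0$. These two sets are nonempty, open in $J$, and cover $J$, so they share a point $t$. Take corresponding good pairs $(t,L_\pm)$, and choose $s\in[0,1]$ with $sv(L_+)+(1-s)v(L_-)=0$. Averaging the two strict inequalities gives $su(L_+)+(1-s)u(L_-)<0$. By convexity, $L=sL_++(1-s)L_-$ works.
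\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phi}]
Taking $x=1$ in \eqref{eq:Phi} shows that $E[\Phi_{\lambda,\beta}(Z)]$ is defined in $[-\infty,\infty)$. Suppose it is finite, and let $L$ be a density with $E[\phi(L)]\le\delta$. By \eqref{eq:Phi},
\[
LZ\ge\beta L-\lambda\phi(L)+\Phi_{\lambda,\beta}(Z).
\]
The right side is integrable, since $\phi$ has an affine minorant. Integrating proves ``$\ge$'' in \eqref{eq:phi}.

Conversely, let $r$ be a real number above the right side of \eqref{eq:phi}. For nonnegative simple functions $L$, define
\[
U(L):=E[LZ]-r,\qquad V(L):=E[\phi(L)]-\delta,\qquad H(L):=1-E[L].
\]
All three are finite, $V$ is convex, and $U,H$ are affine. It suffices to find $L$ with $U<0$, $V\le0$ and $H=0$.

\emph{Step 1: for all $\lambda\ge0$ and $\beta\in\RR$, some $L$ has $U+\lambda V+\beta H<0$.}
List the nonnegative rationals as $x_1=1,x_2,\dots$. Let $L_n(b)$ be the first minimizer of $x(Z(b)-\beta)+\lambda\phi(x)$ among $x_1,\dots,x_n$. This is a measurable simple function. Since $\phi$ is continuous on $(0,\infty)$ and $0$ is in the list, the minima decrease from $Z-\beta$ to $\Phi_{\lambda,\beta}(Z)$. By monotone convergence,
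\[
(U+\lambda V+\beta H)(L_n)\downarrow\beta-\lambda\delta+E[\Phi_{\lambda,\beta}(Z)]-r<0 .
\]

\emph{Step 2: for all $\lambda\ge0$, some simple density has $U+\lambda V<0$.}
Apply Lemma~\ref{lem:cross} with $u=U+\lambda V$, $v=H$ and $J=\RR$. Both signs occur: the constant $2$ has $H=-1$ and is good for large $\beta$, while the constant $0$ has $H=1$ and is good for large $-\beta$.

\emph{Step 3: some simple density has $U<0$ and $V\le0$.}
Step~2 with $\lambda=0$ gives a simple density with $U<0$, and we are done unless it has $V>0$. In that case apply Lemma~\ref{lem:cross} on the simple densities, with $u=U$, $v=V$ and $J=[0,\infty)$. The other sign comes from the constant $1$, which has $V=-\delta<0$ and is good for large $\lambda$.
\end{proof}

\section{Details of Policy Evaluation}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
\emph{The maximizer.} Put $z_0=\essinf Z\ge\underline z$. For $\lambda>0$,
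\[
f(\lambda)=z_0-\lambda\big(\delta+\log E[e^{-(Z-z_0)/\lambda}]\big).
\]
As $\lambda\downarrow0$, the expectation tends to $\mu(Z=z_0)<e^{-\delta}$, so $f(\lambda)>z_0$ for small $\lambda$. For every $\varepsilon>0$ the expectation is at least $e^{-\varepsilon/\lambda}\mu(Z\le z_0+\varepsilon)$, so $f(0+)=z_0$. By Jensen's inequality, $f(\lambda)\le E[Z]-\lambda\delta$. Thus $f$ attains its maximum in $(0,\infty)$. Moreover, $-\lambda^3f''(\lambda)$ is the variance of $Z$ under the density $e^{-Z/\lambda}/M(\lambda)$, which is positive because $Z$ is not constant. So the maximizer $\lambda^*$ is unique, and $f(\lambda^*)=\cR_\delta(\pi)$ by Theorem~\ref{thm:kl}.

\emph{Moments.} Let $\psi$ be $\psi_\lambda$ or $\partial_\lambda\psi_\lambda$, with $\lambda\in K$. Both $\psi$ and $\psi''$ are bounded on $[\underline z,\infty)$, uniformly in $\lambda$. Since $A_{\ell+1}$ is the midpoint of $A^o_\ell$ and $A^e_\ell$, we have $|\Delta_\ell[\psi]|\le C(A^o_\ell-A^e_\ell)^2$. Given $B$, this difference is an average of $2^\ell$ centered i.i.d.\ variables. Expanding its fourth power gives
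\[
E[(A^o_\ell-A^e_\ell)^4]\le3\cdot4^{-\ell}E[(\widehat Z_1-\widehat Z_2)^4].
\]
As $1-\rho>1/4$, the sum $\sum_\ell4^{-\ell}/p(\ell)$ is finite. Hence $\cE[\psi]$ has a second moment bounded uniformly on $K$. Also $E[\Delta_\ell[\psi]]=E[\psi(A_{\ell+1})]-E[\psi(A_\ell)]$. Telescoping, the conditional law of large numbers and bounded convergence give $E[\cE[\psi]]=E[\psi(Z)]$.

\emph{The limit.} Put $G_n:=\sqrt n(\widehat M_n-M)$. It is continuously differentiable on $K$, with $M'(\lambda)=E[\partial_\lambda\psi_\lambda(Z)]$. By the previous paragraph,
\[
E\int_KG_n'(\lambda)^2\,d\lambda=\int_K\Var(\cE[\partial_\lambda\psi_\lambda])\,d\lambda<\infty .
\]
So $D_n:=\|G_n'\|_{L^2(K)}$ is $O_p(1)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:holder}
|G_n(\lambda)-G_n(\lambda^*)|\le D_n|\lambda-\lambda^*|^{1/2}\qquad(\lambda\in K).
\end{equation}
By the ordinary CLT, $G_n(\lambda^*)\Rightarrow\mathcal N(0,\Var(\cE[\psi_{\lambda^*}]))$. Hence $\sup_K|G_n|=O_p(1)$. Since $\min_KM>0$, we have $\widehat M_n>0$ on $K$ with probability tending to one. Expanding the logarithm gives
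\begin{equation}\label{eq:linear}
\sqrt n(\widehat f_n-f)(\lambda)=-\frac{\lambda G_n(\lambda)}{M(\lambda)}+o_p(1)\quad\text{uniformly on }K.
\end{equation}
In particular, the smallest maximizer $\widehat\lambda_n$ of $\widehat f_n$ on $K$ tends to $\lambda^*$ in probability. Finally,
\[
(\widehat f_n-f)(\lambda^*)\le\max_K\widehat f_n-f(\lambda^*)\le(\widehat f_n-f)(\widehat\lambda_n).
\]
By \eqref{eq:holder} and \eqref{eq:linear}, each bound multiplied by $\sqrt n$ equals $-\lambda^*G_n(\lambda^*)/M(\lambda^*)+o_p(1)$. This proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
The function $\widehat M_n$ is a finite linear combination of terms $e^{-z/\lambda}$. Each of the $n$ draws contributes positive terms at $z=A_{n_0}$ and $z=A_{N+1}$, and negative terms at $z=A^o_N$ and $z=A^e_N$.

Consider the $n$ independent pairs $(A_{n_0},A^e_{n_0})$. Their $2n$ entries are almost surely distinct. Each pair is exchangeable, since its entries average conditionally i.i.d.\ outputs over two index sets of equal size. The levels are independent of these pairs. Thus, with probability $p(n_0)/2=\rho/2$, the smallest entry is the even average of a draw with $N=n_0$.

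On this event, some negative term has a smaller $z$ than every $A_{n_0}$. In addition, each $A_{N+1}$ almost surely exceeds $\min(A^o_N,A^e_N)$. So the smallest $z$ occurs only in negative terms, and $\widehat M_n(\lambda)<0$ for small $\lambda$. On the other hand, $\widehat M_n(\lambda)\to1$ as $\lambda\to\infty$. Therefore $\widehat M_n$ has a largest zero $\lambda_0>0$, and $\widehat f_n(\lambda)\to+\infty$ as $\lambda\downarrow\lambda_0$.
\end{proof}

\end{document}
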